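# Distribution theory for hierarchical processes by colouring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical normalized random measures are a standard class of priors for grouped data. Camerlenghi, Lijoi, Orbanz and Prünster determined the random partition they induce and their posterior distribution. We give a short proof of both results in their original setting, with homogeneous Lévy intensities and a non-atomic base measure at the root. The jumps of each random measure are coloured with finitely many colours, and the probability of one event is computed in two ways. Apart from the basic properties of Poisson processes, only the colouring theorem is used. The proof needs no Faà di Bruno expansion, limit over shrinking sets, Laplace functional or Palm formula, and it assumes no result from the exchangeable case. The same computation covers hierarchical Pitman–Yor processes with discounts in $(0,1)$ and non-negative concentration parameters.

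**Keywords:** Bayesian nonparametrics, Colouring theorem, Hierarchical processes, Partition structure, Poisson process, Posterior distribution.

**AMS Classification:** 60G57; 60G55; 62F15.

## 1 Introduction

Grouped data are often modelled by giving each group a discrete random distribution and centring all of these on a common one, which is also random and discrete. The hierarchical Dirichlet process [17] is the best known example. Camerlenghi, Lijoi, Orbanz and Prünster [4] replaced the Dirichlet process by a normalized random measure with independent increments (NRMI) [16], or by a Pitman–Yor process [15]. Their main results are the law of the partition generated by ties in the data and a characterization of the posterior. Their proofs expand mixed moments on small balls by Faà di Bruno's formula and let the radii vanish. This is done for the partition, then for the Laplace functionals of the root and of the groups, and then again in the Pitman–Yor case.

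Later work has simplified parts of the theory. Bassetti, Casarin and Rossini [2] obtain the partition by composing exchangeable partitions, taking the partition law of a single NRMI [14] as an input. See also [1]. Catalano, Del Sole, Lijoi and Prünster [6] place latent labels in the generative model and base both marginal and posterior calculations on one identity for completely random measures. A related model that avoids such labels is studied in [5]. For a single NRMI, the posterior was found in [10] using an auxiliary gamma variable, and it can be derived by Palm calculus; see [7, 8]. The most economical route to the results of [4] that we can assemble from this literature inserts the Palm derivation into the composition argument. It rests on two tools of Poisson calculus: a higher-order Palm formula and an exponential change of measure.

The present paper replaces both tools by one elementary step. A jump of size $s$ is painted white with probability $e^{-us}$, given colour $t\in\{1,\dots,m\}$ with probability proportional to $s^{q_t}e^{-us}$, and painted black otherwise. We then ask for exactly one jump of each of the $m$ colours and no black jump. Given the jumps, the probability of this event is, up to a factor free of the jumps, the joint likelihood of the gamma variable and of a partition with block sizes $q_1,\dots,q_m$. Unconditionally, it is a product of Poisson probabilities. The independent terms of the posterior are simply the colour classes. Since the colours ignore locations, the argument applies unchanged to the atomic base measures inside a hierarchy.

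Several ingredients are borrowed. The gamma variable comes from [10], and the treatment of tables as customers of a further restaurant comes from [17, 2]. The reduction to a single identity is in the spirit of [6]. Thinning into observed and unobserved atoms is familiar in feature and count models [3, 9], where the marks are the data and are independent across atoms. Here normalization couples the atoms, and the colours are an artificial device tailored to a given partition. The formulas we obtain are known; our contribution is the proof.

### 1.1 Partial exchangeability

Let $\mathbb X$ be a complete separable metric space with its Borel $\sigma$-field, and write $[n]=\{1,\dots,n\}$. The data $\boldsymbol X$ consist of $d$ samples of sizes $N_1,\dots,N_d\ge1$, with total size $N$. Given random probability measures $\tilde p_1,\dots,\tilde p_d$, the observations are independent and

$$X_{i,r}\sim\tilde p_i,\qquad r\in[N_i],\ i\in[d]. \tag{1}$$

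Ties divide the $N$ observations into clusters. Fix a partition into $k$ clusters, the $j$-th of which has $n_{i,j}\ge0$ members in sample $i$, and put $\boldsymbol n_i=(n_{i,1},\dots,n_{i,k})$. The probability of this partition is denoted by $\Pi_k^{(N)}(\boldsymbol n_1,\dots,\boldsymbol n_d)$ and is called the partially exchangeable partition probability function (pEPPF). The distinct values, in order of appearance, are $X_1^*,\dots,X_k^*$.

### 1.2 Outline

Section 2 describes the model, and Section 3 states the colouring identity and its consequence for one random measure. Section 4 gives the pEPPF, recovering Theorems 3 and 4 of [4]. Section 5 gives the posterior, recovering Theorems 9–13 of [4]. The correlation formulas, asymptotics and algorithms of [4] are not revisited. All proofs are in the appendix, and Sections A.1–A.3 contain the entire argument for hierarchical NRMIs.

## 2 Hierarchical normalized random measures

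### 2.1 Hierarchical NRMIs and Pitman–Yor processes

Let $c>0$, and let $\rho:(0,\infty)\to[0,\infty)$ be measurable with

$$\int_0^\infty\rho(s)\,ds=\infty,\qquad \int_0^\infty\min(1,s)\,\rho(s)\,ds<\infty. \tag{2}$$

Let $J_1>J_2>\cdots$ be the points of a Poisson process with intensity $c\rho(s)\,ds$. Independently, let $Y_1,Y_2,\dots$ be i.i.d. from a probability measure $P$ on $\mathbb X$, which may have atoms. The pairs $(J_h,Y_h)$ form a Poisson process $\eta$ with intensity $\nu(ds,dx)=c\rho(s)\,ds\,P(dx)$. Set

$$\tilde\mu=\sum_{h\ge1}J_h\delta_{Y_h},\qquad S=\tilde\mu(\mathbb X),\qquad \tilde p=\tilde\mu/S .$$

Condition (2) is the usual requirement that $0<S<\infty$ almost surely [16]. The measure $\tilde\mu$ is a completely random measure, and we denote its law by $\mathrm{CRM}(\nu)$. Expectation under this Poisson law is written $\mathbb E^\circ$.

To treat both families of [4] together, take $\theta\ge0$ such that $Z=\mathbb E^\circ S^{-\theta}<\infty$, and reweight the law of $\eta$ by $S^{-\theta}/Z$. The constant $Z$ does not depend on $P$. Denote the resulting law of $\tilde\mu$ by $\mathscr L(\rho,c,\theta;P)$.

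* If $\theta=0$, then $Z=1$ and $\tilde p$ is an NRMI.
* If $c=1$ and $\rho(s)=\sigma s^{-1-\sigma}/\Gamma(1-\sigma)$ with $\sigma\in(0,1)$, then $Z=\Gamma(1+\theta/\sigma)/\Gamma(1+\theta)$ and $\tilde p$ is the Pitman–Yor process $\mathrm{PY}(\sigma,\theta;P)$. This is the definition used in [4].

The hierarchical model is (1), with $\tilde p_i=\tilde\mu_i/\tilde\mu_i(\mathbb X)$ for $i=0,\dots,d$ and

$$\tilde\mu_0\sim\mathscr L(\rho_0,c_0,\theta_0;P_0),\qquad \tilde\mu_i\mid\tilde\mu_0\overset{\rm ind}{\sim}\mathscr L(\rho_i,c_i,\theta_i;\tilde p_0),\quad i\in[d], \tag{3}$$

where $P_0$ is non-atomic and every triple $(\rho_i,c_i,\theta_i)$ satisfies the conditions above. In [4] the triples with $i\ge1$ coincide, but we do not need this.

### 2.2 Tables and latent variables

A *restaurant* with $n\ge1$ customers is the following way of sampling from $\tilde p$, where $\tilde\mu\sim\mathscr L(\rho,c,\theta;P)$. Given $\eta$, the customers independently choose points of $\eta$, the $h$-th point having probability $J_h/S$. Each customer reports the location of the chosen point, called the *dish*. Customers who choose the same point share a *table*, and this defines a partition $T$ of $[n]$. Given $\eta$ and the choices, we also draw

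$$U\sim\mathrm{Ga}(n+\theta,S),$$

where $\mathrm{Ga}(a,b)$ is the gamma law with shape $a$ and rate $b$.

Order the $m$ tables by their first customer. Let $(J_t^*,Y_t^*)$ be the point chosen by table $t$, and let $\mu^*$ be the sum of $J_h\delta_{Y_h}$ over the points that nobody chose. Then

$$\tilde\mu=\mu^*+\sum_{t=1}^mJ_t^*\delta_{Y_t^*}. \tag{4}$$

We write $\zeta=\big(\mu^*,(J_t^*,Y_t^*)_{t\le m}\big)$ for this decomposition.

In model (3), the samples come from $d$ restaurants that are independent given $\tilde\mu_0$. Their table partitions are $\boldsymbol T=(T_1,\dots,T_d)$ and their gamma variables are $U_1,\dots,U_d$. Let $\ell_{i,j}$ be the number of tables in restaurant $i$ with dish $X_j^*$, and let $\boldsymbol q_{i,j}=(q_{i,j,1},\dots,q_{i,j,\ell_{i,j}})$ list their sizes. Put

$$\bar\ell_{i\bullet}=\sum_j\ell_{i,j},\qquad\bar\ell_{\bullet j}=\sum_i\ell_{i,j},\qquad \boldsymbol q_i=(\boldsymbol q_{i,1},\dots,\boldsymbol q_{i,k}).$$

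The index $0$ refers to the root. We let $N_0=|\boldsymbol\ell|=\sum_{i,j}\ell_{i,j}$ be the total number of tables, ordered by restaurant and then by first customer. We let $T_0$ be the partition of these tables by dish, so that its block sizes are $\boldsymbol q_0=(\bar\ell_{\bullet1},\dots,\bar\ell_{\bullet k})$. Finally, given all the preceding variables, we draw $U_0\sim\mathrm{Ga}(N_0+\theta_0,\tilde\mu_0(\mathbb X))$.

*Remark 1.* In [4], tables are recorded by labels from a non-atomic law $G$. These are obtained by attaching an independent $G$-distributed label to each point. Given all other variables, the labels of the occupied tables are i.i.d. from $G$. Conditioning on the labels therefore gives the same laws as conditioning on the partitions $\boldsymbol T$.

## 3 A colouring identity

For $u>0$ and an integer $q\ge1$, set

$$\psi(u)=\int_0^\infty(1-e^{-us})\rho(s)\,ds,\qquad \tau_q(u)=\int_0^\infty s^qe^{-us}\rho(s)\,ds .$$

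Both are positive and finite by (2). For a vector $\boldsymbol q=(q_1,\dots,q_m)$ of positive integers, let $Q_{u,\boldsymbol q}$ be the law of $\zeta$ under which its $2m+1$ components are independent and

$$\mu^*\sim\mathrm{CRM}(e^{-us}\nu),\qquad J_t^*\sim\frac{s^{q_t}e^{-us}\rho(s)}{\tau_{q_t}(u)}\,ds,\qquad Y_t^*\sim P. \tag{5}$$

For distinct indices $\boldsymbol h=(h_1,\dots,h_m)$, let $\zeta_{\boldsymbol h}$ be the decomposition that singles out these points of $\eta$:

$$\zeta_{\boldsymbol h}=\Big(\sum_{h\notin\{h_1,\dots,h_m\}}J_h\delta_{Y_h},\ (J_{h_t},Y_{h_t})_{t\le m}\Big).$$

**Lemma 1.** *Assume (2). For any $P$, any $u>0$, $m\ge0$ and any measurable $F\ge0$,*

$$\mathbb E^\circ\Big[e^{-uS}\sum_{\boldsymbol h}F(\zeta_{\boldsymbol h})\prod_{t=1}^mJ_{h_t}^{q_t}\Big]=c^m e^{-c\psi(u)}\prod_{t=1}^m\tau_{q_t}(u)\int F\,dQ_{u,\boldsymbol q}, \tag{6}$$

*where the sum runs over $m$-tuples of distinct indices.*

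Formula (6) can also be deduced from the Poisson calculus of [8]. We prove it directly from the following textbook fact, which is the marking theorem for finitely many marks; see [11, Sections 5.1–5.2] or [12, Theorems 5.2 and 5.6].

**Colouring theorem.** *Colour the points of a Poisson process with $\sigma$-finite intensity $\nu$ independently, a point at $z$ receiving colour $b$ with probability $w_b(z)$. Here $b$ ranges over a finite set, and the $w_b$ are measurable and sum to one. Then the colour classes are independent Poisson processes with intensities $w_b(z)\,\nu(dz)$.*

Lemma 1 determines the full law of a restaurant. With $n=q_1+\dots+q_m$, define

$$\varphi(u;\boldsymbol q)=\frac{c^m\,u^{n+\theta-1}e^{-c\psi(u)}}{Z\,\Gamma(n+\theta)}\prod_{t=1}^m\tau_{q_t}(u),\qquad \Phi(\boldsymbol q)=\int_0^\infty\varphi(u;\boldsymbol q)\,du. \tag{7}$$

**Lemma 2.** *Consider a restaurant as in Section 2.2, with any base measure $P$. If $\pi$ is a partition of $[n]$ with block sizes $\boldsymbol q$, then*

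$$\mathbb P[T=\pi,\ U\in du,\ \zeta\in dz]=\varphi(u;\boldsymbol q)\,du\;Q_{u,\boldsymbol q}(dz). \tag{8}$$

In particular, $\mathbb P[T=\pi]=\Phi(\boldsymbol q)$. What matters for the hierarchy is that $P$ enters (8) only through the dishes and $\mu^*$. From now on, a subscript $i$ on $\psi$, $\varphi$ or $\Phi$, or a second subscript on $\tau$, indicates that the parameters are $(\rho_i,c_i,\theta_i)$.

## 4 Random partitions induced by hierarchical processes

**Theorem 1.** *Assume model (3), with $P_0$ non-atomic. Let $\pi_i$ be a partition of $[N_i]$ for $i\in[d]$, and let $\pi_0$ be a partition of the collection of all their blocks. If $\boldsymbol q_i$ lists the block sizes of $\pi_i$, then*

$$\mathbb P[T_0=\pi_0,\dots,T_d=\pi_d]=\prod_{i=0}^d\Phi_i(\boldsymbol q_i). \tag{9}$$

*Consequently,*

$$\Pi_k^{(N)}(\boldsymbol n_1,\dots,\boldsymbol n_d)=\sum_{\boldsymbol\ell}\sum_{\boldsymbol q}\Phi_0(\bar\ell_{\bullet1},\dots,\bar\ell_{\bullet k})\prod_{i=1}^d\bigg\{\Phi_i(\boldsymbol q_i)\prod_{j=1}^k\frac1{\ell_{i,j}!}\binom{n_{i,j}}{q_{i,j,1},\dots,q_{i,j,\ell_{i,j}}}\bigg\}. \tag{10}$$

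*Here $\ell_{i,j}$ ranges over $[n_{i,j}]$, and $\boldsymbol q_{i,j}$ ranges over vectors of $\ell_{i,j}$ positive integers with sum $n_{i,j}$. If $n_{i,j}=0$, then $\ell_{i,j}=0$, the vector $\boldsymbol q_{i,j}$ is empty, and the corresponding factor is one.*

When every $\theta_i$ is zero, (10) is Theorem 3 of [4].

*Example 1.* For the Dirichlet process, $\rho(s)=s^{-1}e^{-s}$ and $\theta=0$. Then $\psi(u)=\log(1+u)$ and $\tau_q(u)=(q-1)!\,(1+u)^{-q}$. A beta integral gives $\Phi(\boldsymbol q)=c^m\prod_t(q_t-1)!/(c)_n$, where $(x)_n=x(x+1)\cdots(x+n-1)$. Thus (9) is the law of the Chinese restaurant franchise of [17].

For the Pitman–Yor case, define the generalized factorial coefficients by $(\sigma x)_n=\sum_{\ell=0}^n\mathscr C(n,\ell;\sigma)(x)_\ell$. The next statement is Theorem 4 of [4].

**Theorem 2.** *Suppose that level $i$ of (3) is of Pitman–Yor type with $\sigma_i\in(0,1)$ and $\theta_i\ge0$, for $i=0,\dots,d$, and that $P_0$ is non-atomic. Then*

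$$\begin{aligned}\Pi_k^{(N)}(\boldsymbol n_1,\dots,\boldsymbol n_d)=\sum_{\boldsymbol\ell}&\frac{\prod_{r=1}^{k-1}(\theta_0+r\sigma_0)}{(\theta_0+1)_{|\boldsymbol\ell|-1}}\prod_{j=1}^k(1-\sigma_0)_{\bar\ell_{\bullet j}-1}\\&\times\prod_{i=1}^d\bigg\{\frac{\prod_{r=1}^{\bar\ell_{i\bullet}-1}(\theta_i+r\sigma_i)}{(\theta_i+1)_{N_i-1}}\prod_{j=1}^k\frac{\mathscr C(n_{i,j},\ell_{i,j};\sigma_i)}{\sigma_i^{\ell_{i,j}}}\bigg\}.\end{aligned}$$

## 5 Posterior characterizations

### 5.1 The general posterior

Let $I_j$ be the mass of $\tilde\mu_0$ at $X_j^*$, and let $\mu_0^*$ be the rest of $\tilde\mu_0$. Let $J_{i,j,t}$ be the jump chosen by the $t$-th table with dish $X_j^*$ in restaurant $i$. By (4),

$$\tilde\mu_0=\mu_0^*+\sum_{j=1}^kI_j\delta_{X_j^*},\qquad \tilde\mu_i=\mu_i^*+\sum_{j=1}^k\sum_{t=1}^{\ell_{i,j}}J_{i,j,t}\,\delta_{X_j^*},\quad i\in[d]. \tag{11}$$

The posterior is therefore determined by the conditional law of the terms in (11). Write $\boldsymbol U=(U_1,\dots,U_d)$.

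**Theorem 3.** *Assume model (3), with $P_0$ non-atomic.*

(i) *Given $(\boldsymbol X,\boldsymbol T)$, the variables $U_0,\dots,U_d$ are independent, with densities*

$$f_0(u)\propto u^{|\boldsymbol\ell|+\theta_0-1}e^{-c_0\psi_0(u)}\prod_{j=1}^k\tau_{\bar\ell_{\bullet j},0}(u),\qquad f_i(u)\propto u^{N_i+\theta_i-1}e^{-c_i\psi_i(u)}\prod_{j=1}^k\prod_{t=1}^{\ell_{i,j}}\tau_{q_{i,j,t},i}(u).$$

(ii) *Given $(\boldsymbol X,\boldsymbol T,U_0)$, the terms $\mu_0^*,I_1,\dots,I_k$ are independent. Moreover,*

$$\mu_0^*\sim\mathrm{CRM}\big(e^{-U_0s}c_0\rho_0(s)\,ds\,P_0(dx)\big),$$

*and $I_j$ has density proportional to $s^{\bar\ell_{\bullet j}}e^{-U_0s}\rho_0(s)$. The same holds if $\boldsymbol U$ is also given.*

(iii) *Given $(\boldsymbol X,\boldsymbol T,\boldsymbol U,\tilde\mu_0)$, the measures $\mu_1^*,\dots,\mu_d^*$ and all the jumps $J_{i,j,t}$ are independent. Moreover,*

$$\mu_i^*\sim\mathrm{CRM}\big(e^{-U_is}c_i\rho_i(s)\,ds\,\tilde p_0(dx)\big),$$

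*and $J_{i,j,t}$ has density proportional to $s^{q_{i,j,t}}e^{-U_is}\rho_i(s)$. The same holds if $U_0$ is also given.*

When every $\theta_i$ is zero, this is Theorems 9 and 10 of [4].

### 5.2 The Pitman–Yor posterior

In the Pitman–Yor case the laws above are explicit, and the gamma variables can be integrated out. This gives Theorems 11–13 of [4]. The single-level counterpart is due to Pitman [13], and the gamma mixture in the proof is closely related to [15, Proposition 21]. A gamma or Dirichlet coordinate with parameter zero is understood to vanish.

**Theorem 4.** *Under the assumptions of Theorem 2, the measures $\mu_i^*$ in Theorem 3 are generalized gamma, and the remaining conditional laws there satisfy*

$$U_0^{\sigma_0}\sim\mathrm{Ga}(k+\theta_0/\sigma_0,1),\qquad I_j\sim\mathrm{Ga}(\bar\ell_{\bullet j}-\sigma_0,U_0),$$

$$U_i^{\sigma_i}\sim\mathrm{Ga}(\bar\ell_{i\bullet}+\theta_i/\sigma_i,1),\qquad \sum_{t=1}^{\ell_{i,j}}J_{i,j,t}\sim\mathrm{Ga}(n_{i,j}-\ell_{i,j}\sigma_i,U_i).$$

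*Furthermore, for $i=0,\dots,d$,*

$$\tilde p_i=\sum_{j=1}^kW_{i,j}\delta_{X_j^*}+W_{i,k+1}\,p_i',$$

*where the weight vectors $\boldsymbol W_i$ and the probability measures $p_i'$ have the following laws.*

(i) *Given $(\boldsymbol X,\boldsymbol T)$, the vector $\boldsymbol W_0$ is Dirichlet with parameters $(\bar\ell_{\bullet1}-\sigma_0,\dots,\bar\ell_{\bullet k}-\sigma_0,\theta_0+k\sigma_0)$ and is independent of $p_0'\sim\mathrm{PY}(\sigma_0,\theta_0+k\sigma_0;P_0)$.*

(ii) *Given $(\boldsymbol X,\boldsymbol T,\tilde p_0)$, all the $\boldsymbol W_i$ and $p_i'$ with $i\in[d]$ are independent. The vector $\boldsymbol W_i$ is Dirichlet with parameters $(n_{i,1}-\ell_{i,1}\sigma_i,\dots,n_{i,k}-\ell_{i,k}\sigma_i,\theta_i+\bar\ell_{i\bullet}\sigma_i)$, and $p_i'\sim\mathrm{PY}(\sigma_i,\theta_i+\bar\ell_{i\bullet}\sigma_i;\tilde p_0)$.*

## A Proofs

### A.1 Proof of Lemma 1

Let $a=\min_t u^{q_t}/(m\,q_t!)$, with $a=1$ if $m=0$. Since $(us)^q/q!\le e^{us}-1$ for $q\ge1$, we have $1+a\sum_ts^{q_t}\le e^{us}$ for all $s>0$. We may therefore colour the points $(s,x)$ of $\eta$ independently as follows:

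* white, with probability $e^{-us}$;
* colour $t\in[m]$, with probability $a\,s^{q_t}e^{-us}$;
* black, with the remaining probability.

Let $D$ be the event that there is exactly one point of each colour $1,\dots,m$ and no black point. On $D$, let $\zeta'$ consist of the sum of $s\delta_x$ over the white points, followed by the points of colours $1,\dots,m$. We compute $\mathbb E^\circ[F(\zeta');D]$ in two ways.

First, condition on $\eta$. The event $D$ is the disjoint union over $\boldsymbol h$ of the events that point $h_t$ has colour $t$ for every $t$ and all other points are white. Such an event has probability $a^me^{-uS}\prod_tJ_{h_t}^{q_t}$, and on it $\zeta'=\zeta_{\boldsymbol h}$. Hence $\mathbb E^\circ[F(\zeta');D]$ is $a^m$ times the left side of (6).

Second, use the colouring theorem. The classes are independent Poisson processes. The mean number of points of colour $t$ is $ac\tau_{q_t}(u)$, and the mean numbers for all non-white colours, including black, add up to $c\psi(u)<\infty$. Thus

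$$\mathbb P^\circ(D)=e^{-c\psi(u)}\prod_{t=1}^m ac\,\tau_{q_t}(u).$$

The event $D$ constrains each non-white class separately, so the classes remain independent given $D$. The white class is still Poisson with intensity $e^{-us}\nu$. The single point of colour $t$ is distributed according to the normalized intensity of its class, namely $s^{q_t}e^{-us}\rho(s)\,ds\,P(dx)/\tau_{q_t}(u)$. So $\zeta'$ has law $Q_{u,\boldsymbol q}$ given $D$, and $\mathbb E^\circ[F(\zeta');D]$ is $a^m$ times the right side of (6). $\square$

### A.2 Proof of Lemma 2

The event $\{T=\pi\}$ occurs when, for some distinct $h_1,\dots,h_m$, all customers in block $t$ choose point $h_t$. For measurable $g,F\ge0$, the definition of a restaurant therefore gives

$$\mathbb E[g(U)F(\zeta);T=\pi]=\mathbb E^\circ\bigg[\frac{S^{-\theta}}Z\sum_{\boldsymbol h}F(\zeta_{\boldsymbol h})\prod_{t=1}^m\Big(\frac{J_{h_t}}S\Big)^{q_t}\int_0^\infty g(u)\frac{S^{n+\theta}u^{n+\theta-1}e^{-uS}}{\Gamma(n+\theta)}\,du\bigg].$$

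The powers of $S$ cancel. By Tonelli's theorem and (6), the right side equals $\int_0^\infty g(u)\varphi(u;\boldsymbol q)\big(\int F\,dQ_{u,\boldsymbol q}\big)du$. $\square$

### A.3 Proof of Theorems 1 and 3

*The groups.* Condition on $\tilde\mu_0$ and apply Lemma 2, with $P=\tilde p_0$, to each of the $d$ independent restaurants. Let $R_i$ consist of $U_i$ and the jumps chosen in restaurant $i$, and put $\boldsymbol R=(R_1,\dots,R_d)$. Neither $\varphi_i$ nor the jump densities in (5) involve $P$. Hence (8) yields three facts.

(a) The pairs $(T_i,R_i)$, $i\in[d]$, are independent of each other and of $\tilde\mu_0$.

(b) Given $(\boldsymbol T,\boldsymbol R,\tilde\mu_0)$, the dishes of the $N_0$ tables are i.i.d. from $\tilde p_0$.

(c) Given $(\boldsymbol T,\boldsymbol R,\tilde\mu_0)$ and the dishes, $\mu_1^*,\dots,\mu_d^*$ are independent with the laws in Theorem 3(iii).

Fact (c) remains true if $U_0$ is also given, because $U_0$ is drawn using only $N_0$ and $\tilde\mu_0$.

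*The root.* Now condition on $(\boldsymbol T,\boldsymbol R)$. This fixes $N_0$ and, by (a), leaves the law of $\tilde\mu_0$ unchanged. By (b) and the definition of $U_0$, the tables are the $N_0$ customers of a restaurant with random measure $\tilde\mu_0$ and gamma variable $U_0$. Since $P_0$ is non-atomic, the points of this restaurant have distinct locations almost surely. Its partition is therefore $T_0$, and its dishes are $X_1^*,\dots,X_k^*$.

Put $R_0=(U_0,\mu_0^*,I_1,\dots,I_k)$. Apply Lemma 2 to this restaurant and multiply by the law of $(\boldsymbol T,\boldsymbol R)$ from (a). We obtain

$$\mathbb P\big[T_i=\pi_i,\ R_i\in dr_i\ (0\le i\le d);\ X_j^*\in dx_j\ (j\le k)\big]=\prod_{i=0}^d\Phi_i(\boldsymbol q_i)\,\Lambda_i(dr_i)\prod_{j=1}^kP_0(dx_j). \tag{12}$$

Here $\Lambda_i$ is the probability law under which $U_i$ has density $\varphi_i(\cdot\,;\boldsymbol q_i)/\Phi_i(\boldsymbol q_i)$ and, given $U_i$, the other components of $R_i$ are independent with the laws (5).

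*The partition.* Integrating (12) gives (9). A prescribed partition of the observations occurs exactly when, for every $i$ and $j$, the $n_{i,j}$ members of cluster $j$ in sample $i$ are split into tables in some way, and $T_0$ groups these tables by $j$. We sum (9) over all such splittings. A partition into $\ell$ blocks has $\ell!$ orderings, and the ordered partitions of an $n$-set with sizes $q_1,\dots,q_\ell$ number $\binom{n}{q_1,\dots,q_\ell}$. Since each $\Phi_i$ is symmetric, the sum is (10).

*The posterior.* The pair $(\boldsymbol X,\boldsymbol T)$ carries the same information as $(T_0,\dots,T_d,X_1^*,\dots,X_k^*)$. So (12) says that, given $(\boldsymbol X,\boldsymbol T)$, the variables $R_0,\dots,R_d$ are independent with laws $\Lambda_0,\dots,\Lambda_d$. This proves (i) and (ii).

By (11), $\tilde\mu_0$ is a function of $R_0$ and $\boldsymbol X$. Conditioning further on $(U_0,\tilde\mu_0)$ therefore leaves the joint law of $R_1,\dots,R_d$ unchanged, which gives the assertion about the jumps in (iii). Fact (c) gives the laws of the $\mu_i^*$ and their independence from each other and from the jumps. These laws do not involve $U_0$, so it may be dropped from the conditioning. $\square$

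### A.4 Proof of Theorem 2

For a Pitman–Yor level, $\psi(u)=u^\sigma$ and $\tau_q(u)=\sigma(1-\sigma)_{q-1}u^{\sigma-q}$. Hence

$$\varphi(u;\boldsymbol q)=\frac{\sigma^m\prod_t(1-\sigma)_{q_t-1}}{Z\,\Gamma(n+\theta)}\,u^{\theta+m\sigma-1}e^{-u^\sigma}. \tag{13}$$

Integrating with the substitution $v=u^\sigma$ gives

$$\Phi(\boldsymbol q)=\frac{\prod_{r=1}^{m-1}(\theta+r\sigma)}{(\theta+1)_{n-1}}\prod_{t=1}^m(1-\sigma)_{q_t-1}.$$

After inserting this in (10), it remains to sum over each $\boldsymbol q_{i,j}$. Set $w=1-(1-z)^\sigma=\sum_{q\ge1}\sigma(1-\sigma)_{q-1}z^q/q!$. Comparing coefficients of $z^n$ in $(1-z)^{-\sigma x}=\sum_{\ell\ge0}(x)_\ell\,w^\ell/\ell!$ shows that

$$\frac1{\ell!}\sum_{\substack{q_1+\dots+q_\ell=n\\ q_t\ge1}}\binom n{q_1,\dots,q_\ell}\prod_{t=1}^\ell(1-\sigma)_{q_t-1}=\frac{\mathscr C(n,\ell;\sigma)}{\sigma^\ell},$$

which is the required sum. $\square$

### A.5 Proof of Theorem 4

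For the root, condition on $(\boldsymbol X,\boldsymbol T)$ and take $P=P_0$. For the groups, condition on $(\boldsymbol X,\boldsymbol T,\tilde\mu_0)$ and take $P=\tilde p_0$; the groups are then independent by Section A.3. In either case, drop the level index. The variable $U$ has density proportional to (13), and given $U$, the measure $\mu^*$ and the jumps $J_1^*,\dots,J_m^*$ are independent with the laws (5).

It follows that $U^\sigma\sim\mathrm{Ga}(m+\theta/\sigma,1)$ and that $J_t^*\sim\mathrm{Ga}(q_t-\sigma,U)$ given $U$. Adding the jumps that share a dish proves the first assertions. It also follows that the variables $G_t=UJ_t^*\sim\mathrm{Ga}(q_t-\sigma,1)$ are independent of each other and of $(U,\mu^*)$.

Let $\mathbb P_\sigma=\mathrm{CRM}(\nu)$ and $\theta'=\theta+m\sigma>0$. Lemma 1, applied with no points singled out, says that $\mathrm{CRM}(e^{-us}\nu)$ has density $e^{u^\sigma-u\mu(\mathbb X)}$ with respect to $\mathbb P_\sigma(d\mu)$. By (13), the law of $(U,\mu^*)$ is therefore proportional to

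$$u^{\theta'-1}e^{-u\mu(\mathbb X)}\,du\;\mathbb P_\sigma(d\mu)=\Big[\mu(\mathbb X)^{\theta'}u^{\theta'-1}e^{-u\mu(\mathbb X)}\,du\Big]\Big[\mu(\mathbb X)^{-\theta'}\,\mathbb P_\sigma(d\mu)\Big].$$

Thus $p'=\mu^*/\mu^*(\mathbb X)\sim\mathrm{PY}(\sigma,\theta';P)$, and $G_0=U\mu^*(\mathbb X)\sim\mathrm{Ga}(\theta',1)$ is independent of $\mu^*$. Multiplying (4) by $U$ and normalizing, we get

$$\tilde p=\frac{G_0\,p'+\sum_{t=1}^mG_t\,\delta_{Y_t^*}}{G_0+\sum_{t=1}^mG_t}.$$

Normalized independent gamma variables with a common rate form a Dirichlet vector. Merging the terms that share a dish gives the stated parameters. For the groups, the resulting law depends on $\tilde\mu_0$ only through $\tilde p_0$, so it also holds given $(\boldsymbol X,\boldsymbol T,\tilde p_0)$. $\square$
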